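\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bm}
\theoremstyle{plain}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{assumption}{\bf Assumption}
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\tm}{\tilde m}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Sharp Exponent for the Worst Edge Server in\\
Semi-Decentralized Federated Edge Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence guarantee of semi-decentralized federated edge learning (SD-FEEL) concerns the average of all local models, which no edge server holds during training. Transferring it to a server with data share $\tm$ by the usual mean-square argument multiplies the squared consensus error by $1/\tm$. In this paper, we determine how far this factor can be improved for the mixing matrix that SD-FEEL prescribes. Let $\zeta\in(0,1)$ be the second largest eigenvalue modulus of that matrix. For smooth non-convex losses with bounded gradient variance and dissimilarity, and a sufficiently small learning rate, the factor is $O(\tm^{-\gamma(\zeta)-\epsilon})$ for every $\epsilon>0$. The exponent $\gamma(\zeta)\in(0,1)$ is explicit; for example, $\gamma(0.6)=1/3$. It cannot be lowered for any $\zeta$ or any fixed number $\alpha$ of model exchanges per aggregation, even for scalar quadratic losses on bounded-degree networks of $D$ servers with equal data sizes. On these examples, raising $\alpha$ from one to two raises the limiting squared error of the worst server from $O(\log^2 D)$ to at least $D^{\gamma(\zeta)-\epsilon}$ times the squared drift of one round. The cause is the negative self-weights of the matrix. The upper bound rests on a sharp inclusion for the $\ell^p$ numerical range of a graph Laplacian.
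\end{abstract}

\section{Introduction}
Federated learning trains a shared model on data that stay on client devices \cite{mcmahan}. At the wireless edge, one server reaches only a few of these devices, so several servers must cooperate. In semi-decentralized federated edge learning (SD-FEEL), each server averages the models of its own clients and periodically exchanges the result with neighboring servers. Castiglia \emph{et al.} \cite{castiglia} analyzed such a system on independent and identically distributed (IID) data, and Sun \emph{et al.} \cite{sun} proved convergence on non-IID data. In the algorithm of \cite{sun}, the servers exchange models $\alpha$ times in each inter-cluster aggregation. They use the diffusion matrix whose step size minimizes the second largest eigenvalue modulus $\zeta$ \cite{elsasser,xiao}. The network enters the resulting bound only through $\zeta^\alpha$, which suggests that more exchanges always help.

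That bound describes the weighted average of all models in the network. The journal version \cite{sunjournal} computes this average in a separate consensus phase at the end of training. Until then, a client can only obtain the model of its own server, so it matters how good the \emph{worst} server is. The analysis in \cite{sun} controls a data-weighted mean of squared deviations. For a server with data share $\tm$, it therefore loses a factor $1/\tm$, which equals the number of servers $D$ when data sizes are equal.

Related work does not settle whether this loss is real. The rates for decentralized stochastic gradient descent (SGD) in \cite{koloskova}, and their recent refinement through the whole spectrum in \cite{takezawa}, concern the average model and assume nonnegative weights. Versini \emph{et al.} \cite{versini} expressed the limiting bias of decentralized SGD through a resolvent of the mixing matrix, and our lower bound starts from an elementary formula of this kind. Duchi \emph{et al.} \cite{duchi} obtained guarantees for every node with only a logarithmic loss, but their argument needs nonnegative weights. The optimal diffusion step can make self-weights negative \cite{xiao}. For such matrices, we are not aware of any exponent below the trivial one, or of any polynomial lower bound.

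In this paper, we find the exact exponent. Our contributions are as follows.
\begin{itemize}
\item We prove a guarantee for every edge server, under the loss assumptions of \cite{sun} and for a sufficiently small learning rate. On every connected network and for all data sizes, the factor $1/\tm$ improves to $O(\tm^{-\gamma(\zeta)-\epsilon})$, with $\gamma(\zeta)<1$ given in \eqref{eq:gamma}.
\item We construct bounded-degree networks on which this exponent is attained as $D\to\infty$. For every fixed $\alpha$, the large error occurs at some iteration. For every fixed even $\alpha$, it can persist forever, while the average model stays exactly optimal. With $\alpha=1$, the limiting loss on the same instances is polylogarithmic.
\item We show that the $\ell^p$ numerical range of a graph Laplacian lies in an explicit disc determined by its largest eigenvalue. This inclusion is the source of the sharp exponent.
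\end{itemize}

Several ingredients are classical. Comparing $\ell^p$ and $\ell^2$ energies link by link is the method behind the sector theorem of Liskevich and Perelmuter \cite{lp}. A sector cannot show that a discrete diffusion step is stable, so we need a disc. The constant that fixes its size also appears in the study of the numerical index of $\ell^p$ \cite{martin}. Our examples exploit the fact that the $\ell^p$ spectrum of a regular tree fills an ellipse around its $\ell^2$ spectrum \cite{figa}.

Section \ref{sec:model} recalls SD-FEEL. Section \ref{sec:upper} gives the guarantee for individual servers, and Section \ref{sec:lower} gives the matching examples. Section \ref{sec:conclusion} concludes, and the longer proofs are in the Appendix.

\section{Semi-Decentralized FEEL}\label{sec:model}
We first describe the system of \cite{sun} and then its training algorithm.

\subsection{System Model}
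There are $D\ge2$ edge servers, joined by a connected graph with Laplacian $\bL$. Server $d$ coordinates a cluster $\mathcal C_d$ of clients. Client $i$ has a local loss $F_i:\mathbb R^M\to\mathbb R$ and a share $m_i>0$ of the data, with $\sum_i m_i=1$. The share of server $d$ is $\tm_d\triangleq\sum_{i\in\mathcal C_d}m_i$, and the objective is $F\triangleq\sum_i m_iF_i$.

Let $\mathbf\Omega\triangleq\mathrm{diag}(1/\tm_d)$, and let $\lambda_1\ge\dots\ge\lambda_{D-1}>\lambda_D=0$ be the eigenvalues of $\mathbf\Omega\bL$. The mixing matrix and its contraction factor are
\begin{equation}\label{eq:P}
\bP\triangleq\bI-\frac{2}{\lambda_1+\lambda_{D-1}}\,\mathbf\Omega\bL,
\qquad
\zeta\triangleq\frac{\lambda_1-\lambda_{D-1}}{\lambda_1+\lambda_{D-1}} .
\end{equation}
Our matrices act on the node index from the left, so they are the transposes of those in \cite{sun}. Section \ref{sec:upper} allows arbitrary positive link weights in $\bL$, while Section \ref{sec:lower} uses only unit weights. We assume $\zeta>0$, since otherwise one exchange gives exact consensus.

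For $\bm x\in\mathbb C^D$, write $\|\bm x\|_p\triangleq(\sum_d\tm_d|x_d|^p)^{1/p}$ and $\|\bm x\|_\infty\triangleq\max_d|x_d|$. The same symbols denote the induced matrix norms, and an unsubscripted norm is Euclidean. Let $\bPi\bm x\triangleq(\sum_d\tm_dx_d)\bm 1$. The matrix $\bP$ is self-adjoint for $\|\cdot\|_2$, so its diagonal entries are at least its smallest eigenvalue $-\zeta$. Its other entries are nonnegative and its rows sum to one. Hence
\begin{equation}\label{eq:basic}
\|\bP^n-\bPi\|_2\le\zeta^n,\qquad \|\bP\|_\infty\le1+2\zeta\le3 .
\end{equation}

\subsection{Training Algorithm}
Clusters aggregate every $\tau_1$ iterations, and servers exchange models every $\tau\triangleq\tau_1\tau_2$ iterations. Let $\bV$ average within clusters, i.e., $(\bV\bm w)^{(d)}=\sum_{i\in\mathcal C_d}(m_i/\tm_d)\bm w^{(i)}$. Let $\bB$ copy the model of each server to its clients. All clients start from the same deterministic model. With learning rate $\eta$ and stochastic gradients $\bm g_k^{(i)}$ evaluated at $\bm w_k^{(i)}$, the models evolve as
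\begin{equation}\label{eq:alg}
\bm w_k=\mathbf T_k(\bm w_{k-1}-\eta\bm g_{k-1}),\qquad
\mathbf T_k=\begin{cases}
\bB\bP^\alpha\bV,&\text{if }\tau\mid k,\\
\bB\bV,&\text{if }\tau_1\mid k\text{ and }\tau\nmid k,\\
\bI,&\text{otherwise.}
\end{cases}
\end{equation}
The analysis in \cite{sun} concerns $\bm u_k\triangleq\sum_im_i\bm w_k^{(i)}$. We study $\bm v_k^{(d)}\triangleq(\bV\bm w_k)^{(d)}$, which is the model that server $d$ broadcasts whenever $\tau_1\mid k$.

\section{Convergence Analysis for Individual Edge Servers}\label{sec:upper}
In this section, we bound the error of every server and discuss the bound.

\subsection{Assumptions}
\begin{assumption}\label{as}
The function $F$ is bounded below, and every client $i$ satisfies the following.
\begin{itemize}
\item (\textbf{Smoothness}) $\nabla F_i$ is $L$-Lipschitz.
\item (\textbf{Stochastic gradients}) Given the past, $\bm g_k^{(i)}$ has mean $\nabla F_i(\bm w_k^{(i)})$ and variance at most $\sigma^2$, and it is independent of the other clients' gradients.
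\item (\textbf{Non-IID data}) $\|\nabla F_i(\bm w)-\nabla F(\bm w)\|\le\kappa$ for all $\bm w$.
\end{itemize}
\end{assumption}

\subsection{Convergence Analysis}
Define
\begin{equation}\label{eq:gamma}
\mu\triangleq\frac{1-\zeta}{1+\zeta},\qquad
t\triangleq\min_{x>0}\frac{\arsinh(\sqrt\mu\,\cosh x)}{x},\qquad
\gamma=\gamma(\zeta)\triangleq1-t .
\end{equation}
The ratio is positive, diverges as $x\to0$, and tends to $1$ from below as $x\to\infty$. The minimum is thus attained at some $x_0>0$, and $0<t<1$. Equivalently,
\begin{equation}\label{eq:key}
\sinh^2(tx)\le\mu\cosh^2x\quad\text{for all }x\in\mathbb R,\quad\text{with equality at }x_0 .
\end{equation}
The map $t\mapsto\max_x\sinh(tx)/\cosh x$ is an increasing homeomorphism of $(0,1)$. So $\gamma$ increases continuously from $0$ to $1$ with $\zeta$.

Our plan is to show that the powers of $\bP$ grow at most linearly in the norm $\|\cdot\|_{2/\gamma}$, whatever the size of the network. We begin with the inequality that will be applied to each link.

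\begin{lemma}\label{lem:scalar}
For every $T\in\mathbb R$ there is $\rho\in[0,1+\mu]$ such that, for all $x,\theta\in\mathbb R$,
\begin{equation}\label{eq:scalar}
(1-T^2)\big(\cosh x-\cosh(tx)\cos\theta\big)+2T\sinh(tx)\sin\theta\le(1+\mu)\cosh x-\rho\cos\theta .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:scalar}.
\end{proof}

Since $\rho$ does not depend on $x$ or $\theta$, we can sum \eqref{eq:scalar} over the links.

\begin{lemma}\label{lem:disc}
Let $p\triangleq2/\gamma$ and $\bA\triangleq\bI-\bP$. For every $\bm z\in\mathbb C^D$ with $\|\bm z\|_p=1$, the number
\[
W\triangleq\sum_d\tm_d(\bA\bm z)_d\,\bar z_d|z_d|^{p-2}
\]
satisfies $|W-1|\le1$. Consequently, $\|\bP^n-\bPi\|_p\le4(n+1)$ for all $n\ge0$.
\end{lemma}
\begin{proof}
By continuity, we may assume that no $z_d$ is zero. Put $y_d\triangleq z_d|z_d|^{p/2-1}$. Then $\|\bm y\|_2=1$, $z_d=y_d|y_d|^{-t}$ and $\bar z_d|z_d|^{p-2}=\bar y_d|y_d|^t$.

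Orient each link $\{d,j\}$ arbitrarily. Its weight $a_{dj}\triangleq-\tm_dA_{dj}$ is symmetric and nonnegative. Write $y_d/y_j=e^{x+\mathrm i\theta}$ and $\nu\triangleq2a_{dj}|y_dy_j|$, where $x,\theta,\nu$ depend on the link. Summing over links gives
\begin{align*}
W&=\sum a_{dj}\big(y_d|y_d|^{-t}-y_j|y_j|^{-t}\big)\big(\bar y_d|y_d|^{t}-\bar y_j|y_j|^{t}\big)\\
&=\sum\nu\big(\cosh x-\cosh(tx)\cos\theta+\mathrm i\sinh(tx)\sin\theta\big).
\end{align*}
The largest eigenvalue of $\bA$ is $1+\zeta$, and it also bounds every $A_{dd}$. Therefore
\[
\sum\nu(\cosh x-\cos\theta)=\sum_d\tm_d(\bA\bm y)_d\bar y_d\le1+\zeta,
\qquad
\sum\nu\cosh x=\sum_d\tm_dA_{dd}|y_d|^2\le1+\zeta .
\]
The right-hand side of \eqref{eq:scalar} equals $\rho(\cosh x-\cos\theta)+(1+\mu-\rho)\cosh x$, and both coefficients are nonnegative. Hence, for every real $T$,
\[
(1-T^2)\operatorname{Re}W+2T\operatorname{Im}W\le(1+\mu)(1+\zeta)=2 .
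\]
This says that $W-1$ has component at most $1$ along the unit vector $(1-T^2,2T)/(1+T^2)$. These vectors are dense in the unit circle, so $|W-1|\le1$.

The rest is the standard passage from a numerical range to a bound on powers. For $|\omega|>1$ and $\|\bm z\|_p=1$, H\"older's inequality gives $\|(\omega\bI-\bP)\bm z\|_p\ge|\omega-(1-W)|\ge|\omega|-1$. For $n\ge1$, Cauchy's formula on the circle $|\omega|=1+1/n$ then gives $\|\bP^n\|_p\le n(1+1/n)^{n+1}\le e(n+1)$. The claim follows from $\|\bPi\|_p=\|\bI\|_p=1$.
\end{proof}

For comparison, we also consider the shorter diffusion step and the constant
\begin{equation}\label{eq:lazy}
\bP_+\triangleq\bI-\frac{\mathbf\Omega\bL}{\lambda_1}=\frac{\bP+\zeta\bI}{1+\zeta},
\qquad
\Gamma_+\triangleq4+\frac{1+\ln(1/\min_d\tm_d)}{\mu} .
\end{equation}
The matrix $\bP_+$ has no negative entries.

\begin{theorem}\label{thm:upper}
Let Assumption \ref{as} hold. Fix $\epsilon\in(0,1)$, and put
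\[
\Gamma\triangleq\frac{4}{(1-\zeta^\epsilon)^2},\qquad
\mathcal E\triangleq8\Gamma^2\eta^2(\tau\sigma^2+\tau^2\kappa^2),\qquad
\Delta\triangleq F(\bm u_0)-\inf F .
\]
If $\eta L\tau\Gamma\le1/2$, then for every $\alpha\ge1$, every server $d$, and all $k\ge0$ and $K\ge1$,
\begin{align}
\E\|\bm v_k^{(d)}-\bm u_k\|^2&\le\tm_d^{-\gamma-\epsilon}\,\mathcal E,\label{eq:dev}\\
\frac1K\sum_{k=0}^{K-1}\E\|\nabla F(\bm v_k^{(d)})\|^2&\le\frac{4\Delta}{\eta K}+2\eta L\sigma^2\sum_im_i^2+4L^2\,\tm_d^{-\gamma-\epsilon}\,\mathcal E.\label{eq:grad}
\end{align}
If $\bP$ is replaced by $\bP_+$ and $\Gamma$ by $\Gamma_+$, both bounds hold without the factor $\tm_d^{-\gamma-\epsilon}$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\begin{remark}
For given $\zeta$, neither $\Gamma$ nor the learning rate condition depends on $D$ or on the data sizes. At $\zeta=0.6$ we have $\mu=1/4$. The function $\sinh(2y)/\cosh(3y)=2\sinh y/(1+4\sinh^2y)$ has maximum $1/2$, so $\gamma(0.6)=1/3$. Other values are $\gamma(1/3)\approx0.15$, $\gamma(0.9)\approx0.66$ and $\gamma(0.99)\approx0.89$.
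\end{remark}

\begin{remark}
The statement for $\bP_+$ adapts the argument of \cite{duchi} and serves as a baseline. The spectral gap of $\bP_+$ is $\mu\ge(1-\zeta)/2$. The longer step in \eqref{eq:P} thus gains at most a factor of two in the gap. The next section shows that it can cost one server a power of $D$.
\end{remark}

\section{Worst-Case Networks}\label{sec:lower}
\subsection{Settings}
All clusters have equal data sizes, i.e., $\tm_d=1/D$. The task is scalar mean estimation with exact gradients:
\begin{equation}\label{eq:loss}
F_i(w)=\frac L2\Big(w-\frac{\kappa}{L}h_d\Big)^2\ \text{ for }i\in\mathcal C_d,
\qquad \sum_dh_d=0,\qquad\|\bm h\|_\infty\le1 .
\end{equation}
These losses satisfy Assumption \ref{as}, and $\nabla F(w)=Lw$. Every client starts at the optimum $0$. Then $u_k=0$ for all $k$, so $|\nabla F(v_k^{(d)})|=L|v_k^{(d)}-u_k|$.

Fix a target $\zeta_0\in(0,1)$. Let $\mu_0,t_0,\gamma_0,x_0$ be the quantities in \eqref{eq:gamma} and \eqref{eq:key} for $\zeta_0$, and put $\phi\triangleq2x_0$. The network $\mathcal G_{r,n}$ has an integer precision $r\ge2$ and a depth $n$. Let $b\triangleq(2r)!$. Let $n_j$ be the largest number at most $re^{2\phi j}$ of the form $r'2^{l}$, with integers $r\le r'<2r$ and $l\ge0$. Then $a_j\triangleq bn_{j+1}/n_j$ is an integer, and $a_j/(be^{2\phi})$ lies between $r/(r+1)$ and $(r+1)/r$. The network has three parts.
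\begin{itemize}
\item \textbf{Layers.} For $0\le j\le n$, layer $\mathcal V_j$ has $bn_j$ servers. For $j<n$, each server of $\mathcal V_{j+1}$ in turn is linked to the next $b$ servers of $\mathcal V_j$ in cyclic order. Each server of $\mathcal V_j$ then has exactly $a_j$ neighbors in $\mathcal V_{j+1}$.
\item \textbf{Core.} The core is a regular expander of degree $d_0\triangleq2\lceil be^\phi\cosh\phi\rceil$. Each server of $\mathcal V_n$ is linked to $a_n$ core servers.
\item \textbf{Slow server.} One more server is linked to $a_*\triangleq\lceil4be^\phi\sinh^2(t_0x_0)\rceil$ core servers.
\end{itemize}
The core has $bn_na_n+a_*$ servers, and each of them has exactly one neighbor outside the core. We require all adjacency eigenvalues of the core except the largest to have modulus at most $3\sqrt{d_0}$. By Friedman's theorem \cite{friedman,bordenave}, for fixed even $d_0\ge4$, such a simple graph exists on every sufficiently large number of vertices.

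For fixed $r$, the degrees are bounded and $D=\Theta(e^{2\phi n})$. The layers determine $\lambda_1$. The slow server lowers $\lambda_{D-1}$, which lengthens the step in \eqref{eq:P} and makes the self-weights in the layers negative.

\subsection{Results}
Below, $o(1)$ denotes a quantity that tends to $0$ as $r\to\infty$, uniformly in the layer index and in $n\ge N(r)$, for a sufficiently large threshold $N(r)\ge r$. Fix a server $d_*\in\mathcal V_0$. The next lemma provides an approximate eigenvector of $\bP$ in the maximum norm. Its eigenvalue is near $-1$, although no true eigenvalue is below $-\zeta$.

\begin{lemma}\label{lem:net}
The network $\mathcal G_{r,n}$ has $\zeta=\zeta_0+o(1)$. Moreover, let $0<\epsilon<\gamma_0$, let $r$ be large enough, and then let $n$ be large enough. For every $\chi\in[1,r/(r-1)]$ there is $\bm y\in\mathbb R^D$ with
\[
\sum_dy_d=0,\qquad y_{d_*}\ge\tfrac12,\qquad
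\|(\bP+\chi\bI)\bm y\|_\infty\le\delta\triangleq D^{-\gamma_0/2+\epsilon/8} .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:net}.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\zeta_0\in(0,1)$ and $0<\epsilon<\gamma(\zeta_0)$, there is $r$ with the following property. Fix $\alpha\ge1$ and let $n$ be large enough. Then $\mathcal G_{r,n}$ has $|\zeta-\zeta_0|\le\epsilon$, and the statements below hold for all $L,\kappa>0$, all $\tau_1,\tau_2$, and every learning rate with $0<\eta L\tau\le1/r$.
\begin{itemize}
\item[(a)] There are losses of the form \eqref{eq:loss} such that, right after some inter-cluster aggregation,
\begin{equation}\label{eq:lower}
|\nabla F(v_k^{(d_*)})|^2\ge D^{\gamma(\zeta_0)-\epsilon}\,(\eta L\tau\kappa)^2 .
\end{equation}
\item[(b)] If $\alpha$ is even, there are losses of the form \eqref{eq:loss} such that \eqref{eq:lower} holds for all sufficiently large $k$.
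\item[(c)] With one exchange per aggregation, all losses of the form \eqref{eq:loss} satisfy
\[
\limsup_{k\to\infty}\max_d|\nabla F(v_k^{(d)})|^2\le(3\Gamma_++1)^2(\eta L\tau\kappa)^2=O(\log^2D)\,(\eta L\tau\kappa)^2 .
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\begin{remark}
Since $\gamma$ is continuous, part (a) shows that no smaller exponent makes \eqref{eq:dev} valid on all networks with contraction factor at most a given $\zeta$. This holds for every fixed $\alpha$, however small the learning rate. For even $\alpha$, part (b) shows the same for \eqref{eq:grad}, because $\Delta=\sigma=0$ in the examples. Both statements concern the $\kappa^2$ term. We make no sharpness claim for the $\sigma^2$ term.
\end{remark}

\begin{remark}
Parts (b) and (c) apply to the same network, losses and learning rate. Going from $\alpha=1$ to $\alpha=2$ doubles the inter-server traffic and improves the bound of \cite{sun}. Yet it can multiply the limiting squared error of the worst server by $\Omega(D^{\gamma(\zeta_0)-\epsilon}/\log^2D)$. This does not contradict \cite[Remark 2]{sun}, which is about the average model. It shows that the advice to increase $\alpha$ does not carry over to the models that clients receive.
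\end{remark}

\begin{remark}
The examples are asymptotic. Their degrees do not grow with $D$, but they are large constants that depend on $\zeta_0$ and $\epsilon$. We do not claim a large effect on small networks such as the ten-server ring simulated in \cite{sun}.
\end{remark}

\section{Conclusions}\label{sec:conclusion}
In this paper, we determined how far the guarantee of SD-FEEL extends from the average model to individual edge servers. For small learning rates, fixed $\alpha$ and the prescribed mixing matrix, the worst-case squared deviation of a server with data share $\tm$ grows as $\tm^{-\gamma(\zeta)+o(1)}$. Shortening the diffusion step by less than a factor of two, and the learning rate by a logarithmic factor, makes this growth polylogarithmic. The sharp exponent of the time-averaged error for odd $\alpha$ remains open, as does the dependence of the exponent on a prescribed maximum degree.

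\appendices
\section{Proof of Lemma \ref{lem:scalar}}\label{app:scalar}
The inequality is unchanged under $(x,\theta)\mapsto(-x,-\theta)$, so let $x\ge0$. Write
\[
C\triangleq\cosh x,\qquad S\triangleq\sinh x,\qquad c\triangleq\cosh(tx),\qquad s\triangleq\sinh(tx).
\]
We also regard $x,C,S,s$ as functions of $c\in[1,\infty)$. Applying \eqref{eq:key} at $x$ and at $x/2$ gives
\begin{equation}\label{eq:facts}
s^2\le\mu C^2,\qquad c-1\le\mu(C+1).
\end{equation}

\emph{Step 1: if $\cos\theta\le0$, then \eqref{eq:scalar} holds with $\rho=1+\mu$ for every $T$.}
Put $\omega\triangleq-\cos\theta\in[0,1]$, $X\triangleq C+\omega c$, $Y\triangleq s\sin\theta$ and $Z\triangleq(1+\mu)(C+\omega)$. It suffices to prove $X^2+Y^2\le ZX$. Indeed, $(X,Y)$ then lies in the disc with center $(Z/2,0)$ and radius $Z/2$, on which $(1-T^2)X+2TY\le Z$. Expanding gives
\[
Q(\omega)\triangleq ZX-X^2-Y^2=H\omega^2-CG\omega+\mu C^2-s^2,
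\]
where $H\triangleq(1+\mu)c-1>0$ and $G\triangleq(1-\mu)c-(1+\mu)$. By \eqref{eq:facts},
\[
Q(0)=\mu C^2-s^2\ge0,\qquad Q(1)=(C+c)\big[\mu(C+1)-(c-1)\big]\ge0 .
\]

Let $\mathcal D\triangleq C^2G^2-4H(\mu C^2-s^2)$ be the discriminant of $Q$, and put $\ell\triangleq1+6\mu+\mu^2-(1-\mu)^2c$. Direct expansion gives
\[
4\mu H-G^2=(c-1)\ell,\qquad 4H(c+1)-\ell=(1+\mu)\big[4s^2+(1+\mu)(c-1)\big].
\]
Together with $C^2=1+S^2$ and $s^2=c^2-1$, these identities yield, for $x>0$,
\begin{equation}\label{eq:disc}
\frac{\mathcal D}{(c-1)S^2}=(1+\mu)\frac{s^2}{S^2}\Big(4+\frac{1+\mu}{c+1}\Big)-\ell .
\end{equation}
We claim that \eqref{eq:disc} is convex in $c$. By the product formula for $\sinh$,
\[
\ln\frac sS=\ln t+\sum_{j\ge1}\ln\frac{\pi^2j^2+t^2x^2}{\pi^2j^2+x^2} .
\]
Each summand is convex and decreasing in $x^2$. Also, $x^2$ is concave in $c$, because $c$ is convex and increasing in $x^2$. Thus $s^2/S^2$ is log-convex in $c$, and so is its product with $1/(c+1)$. Since $\ell$ is affine in $c$, the claim follows.

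Suppose now that $Q(\omega)<0$ for some $x$ and some $\omega\in[0,1]$. At this $x$, the vertex $\omega_*\triangleq CG/(2H)$ lies in $(0,1)$ and $\mathcal D>0$. The vertex is continuous in $x$, equals $-1$ at $x=0$, and tends to $\infty$ with $x$. So there are $0<x_1<x<x_2$ at which $\omega_*\in\{0,1\}$. At these two points the minimum of $Q$ over $\mathbb R$ is $Q(0)$ or $Q(1)$, and hence $\mathcal D\le0$. Convexity of \eqref{eq:disc} gives $\mathcal D\le0$ at $x$, a contradiction.

\emph{Step 2: reformulation, and the case $T^2\ge1$.}
Put $a\triangleq\mu+T^2$ and $f\triangleq1-T^2$, so that $a+f=1+\mu$. Inequality \eqref{eq:scalar} reads
\begin{equation}\label{eq:reform}
(\rho-fc)\cos\theta+2Ts\sin\theta\le aC .
\end{equation}
By \eqref{eq:facts}, $a^2C^2-4T^2s^2\ge(\mu-T^2)^2C^2\ge0$. Put $R(c)\triangleq(a^2C^2-4T^2s^2)^{1/2}$. Then \eqref{eq:reform} holds for all $\theta$ if and only if $|\rho-fc|\le R(c)$.

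For $T^2\ge1$, take $\rho=0$. We need $(\mu+u)^2C^2-4us^2-(1-u)^2c^2\ge0$ for $u=T^2\ge1$. This quadratic in $u$ is convex, since $C\ge c$. At $u=1$, its value is $(1+\mu)^2C^2-4s^2$ and its derivative is $2(1+\mu)C^2-4s^2$. Both are nonnegative by \eqref{eq:facts}, which settles this case.

\emph{Step 3: the case $T^2<1$.}
Now $f>0$. If $fc>1+\mu$, then for $\rho=1+\mu$ the left-hand side of \eqref{eq:reform} is largest at an angle with $\cos\theta<0$. Step 1 therefore gives $fc-R(c)\le1+\mu$. This bound is trivial if $fc\le1+\mu$. Hence
\[
\rho\triangleq\max\Big\{f,\ \sup_{c\ge1}\big(fc-R(c)\big)\Big\}\in[f,1+\mu].
\]
It remains to prove $\rho\le fc+R(c)$ for all $c\ge1$.

Suppose instead that $fc_1+R(c_1)<\rho'<\rho$ for some $c_1\ge1$ and some $\rho'$. Then $f<\rho'<f+a$, and there is $c_2$ with $fc_2-R(c_2)>\rho'$. In particular, $c_1<\rho'/f<c_2$. The function
\[
\Phi(c)\triangleq R(c)^2-(\rho'-fc)^2=a^2C^2-4T^2(c^2-1)-(\rho'-fc)^2
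\]
satisfies
\[
\Phi(1)>0,\qquad\Phi(c_1)<0,\qquad\Phi(\rho'/f)\ge0,\qquad\Phi(c_2)<0,\qquad\lim_{c\to\infty}\Phi(c)=\infty,
\]
where the limit uses $t<1$. So $\Phi'$ has three distinct zeros in $(1,\infty)$, and $\Phi'''$ has a zero there by Rolle's theorem.

On the other hand, $C^2=(1+\psi(c))/2$, where $\psi(c)\triangleq\cosh(\nu\operatorname{arcosh}c)$ and $\nu\triangleq2/t>2$. Thus $\Phi'''=a^2\psi'''/2$. The function $\psi$ is analytic at $c=1$ and satisfies $(c^2-1)\psi''+c\psi'=\nu^2\psi$. Differentiating $j$ times gives
\[
\big((c^2-1)^{j+1/2}\psi^{(j+1)}\big)'=(\nu^2-j^2)(c^2-1)^{j-1/2}\psi^{(j)} .
\]
Starting from $\psi>0$ and integrating from $1$ for $j=0,1,2$, we obtain $\psi'''>0$ on $(1,\infty)$. This contradiction completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\emph{Step 1: powers of the mixing matrix.}
Define $q\in(2,p)$ by $1/q=(1-\epsilon)/p+\epsilon/2$, so that $2/q\le\gamma+\epsilon$. The Riesz--Thorin theorem \cite{grafakos} states that $\|\mathbf X\|_q\le\|\mathbf X\|_p^{1-\epsilon}\|\mathbf X\|_2^\epsilon$ for every matrix $\mathbf X$. By Lemma \ref{lem:disc} and \eqref{eq:basic}, $\|\bP^n-\bPi\|_q\le4(n+1)\zeta^{\epsilon n}$. Hence
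\begin{equation}\label{eq:sum}
4+\sum_{n\ge1}\|\bP^n-\bPi\|_q\le\Gamma .
\end{equation}

\emph{Step 2: the deviations.}
For a family $\bm z=(\bm z^{(i)})$ of random vectors indexed by the clients, put
\[
[\bm z]\triangleq\Big(\sum_im_i\big(\E\|\bm z^{(i)}\|^2\big)^{q/2}\Big)^{1/q}.
\]
A real matrix has the same operator norm for $[\cdot]$ as for real scalar families. This is the Marcinkiewicz--Zygmund extension to Hilbert-valued functions \cite{grafakos}. To verify it, replace the $\bm z^{(i)}$ by centered jointly Gaussian scalars with the same Gram matrix, and take $q$-th moments.

Let $\bm e_k^{(i)}\triangleq\bm w_k^{(i)}-\bm u_k$. Write $\bm g_l^{(i)}=\nabla F(\bm u_l)+\bm b_l^{(i)}+\bm\xi_l^{(i)}$, where $\bm\xi_l^{(i)}\triangleq\bm g_l^{(i)}-\nabla F_i(\bm w_l^{(i)})$. Assumption \ref{as} gives $\|\bm b_l^{(i)}\|\le\kappa+L\|\bm e_l^{(i)}\|$, so $[\bm b_l]\le\kappa+L[\bm e_l]$. Every $\mathbf T_k$ fixes constant families and preserves the weighted average. Unrolling \eqref{eq:alg} therefore gives
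\[
\bm e_k=-\eta\sum_{l=0}^{k-1}\big(\mathbf T_k\cdots\mathbf T_{l+1}-\bB\bPi\bV\big)(\bm b_l+\bm\xi_l).
\]

Group the indices $l$ by the number $j$ of multiples of $\tau$ in $(l,k]$. Each group has at most $\tau$ indices. Since $\bV\bB=\bI$, for $j\ge1$ the matrix in the sum is $\bB(\bP^{\alpha j}-\bPi)\bV$. Its norm is at most $\|\bP^{\alpha j}-\bPi\|_q$, because $\bB$ is an isometry and $\bV$ is a contraction. Split the group $j=0$ in two, according to whether the product is $\bI$ or $\bB\bV$. In both parts the matrix has norm at most $2$.

The noise terms of a client are martingale differences, so their sum over any group has $[\cdot]$-norm at most $\sqrt\tau\sigma$. By \eqref{eq:sum},
\[
[\bm e_k]\le\eta\Gamma\Big(\sqrt\tau\sigma+\tau\kappa+\tau L\max_{l<k}[\bm e_l]\Big).
\]
Since $\bm e_0=\bm 0$ and $\eta L\tau\Gamma\le1/2$, induction gives $[\bm e_k]\le2\eta\Gamma(\sqrt\tau\sigma+\tau\kappa)$. Thus $[\bm e_k]^2\le\mathcal E$. By Jensen's inequality within cluster $d$,
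\[
\tm_d\big(\E\|\bm v_k^{(d)}-\bm u_k\|^2\big)^{q/2}\le[\bm e_k]^q,
\]
which proves \eqref{eq:dev}.

\emph{Step 3: the gradients.}
This step is the usual descent argument, as in \cite{sun}. Put $\bar{\bm g}_k\triangleq\sum_im_i\nabla F_i(\bm w_k^{(i)})$. Since $q\ge2$, we have $\E\|\bar{\bm g}_k-\nabla F(\bm u_k)\|^2\le L^2[\bm e_k]^2\le L^2\mathcal E$. Smoothness, independence and $\eta L\le1$ give
\begin{align*}
\E F(\bm u_{k+1})-\E F(\bm u_k)
&\le-\eta\,\E\langle\nabla F(\bm u_k),\bar{\bm g}_k\rangle+\frac{\eta^2L}{2}\Big(\E\|\bar{\bm g}_k\|^2+\sigma^2\sum_im_i^2\Big)\\
&\le-\frac\eta2\E\|\nabla F(\bm u_k)\|^2+\frac\eta2L^2\mathcal E+\frac{\eta^2L}{2}\sigma^2\sum_im_i^2 .
\end{align*}
Summing over $k<K$ bounds the time average of $\E\|\nabla F(\bm u_k)\|^2$ by $2\Delta/(\eta K)+\eta L\sigma^2\sum_im_i^2+L^2\mathcal E$. Now \eqref{eq:grad} follows from \eqref{eq:dev} and
\[
\|\nabla F(\bm v_k^{(d)})\|^2\le2\|\nabla F(\bm u_k)\|^2+2L^2\|\bm v_k^{(d)}-\bm u_k\|^2 .
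\]

\emph{Step 4: the matrix $\bP_+$.}
This matrix is stochastic, and its eigenvalues other than $1$ lie in $[0,1-\mu]$. Hence $\|\bP_+^n-\bPi\|_\infty\le\min\{2,e^{-\mu n}(\min_d\tm_d)^{-1/2}\}$. Comparing the sum with an integral gives
\begin{equation}\label{eq:sumplus}
4+\sum_{n\ge1}\|\bP_+^n-\bPi\|_\infty\le\Gamma_+ .
\end{equation}
Repeat Steps 2 and 3 with $[\bm z]\triangleq\max_i(\E\|\bm z^{(i)}\|^2)^{1/2}$ and with \eqref{eq:sumplus} in place of \eqref{eq:sum}. The extension to random vectors is now the triangle inequality, and no power of $\tm_d$ appears. \hfill$\square$

\section{Proof of Lemma \ref{lem:net}}\label{app:net}
\emph{Step 1: the spectrum.}
The matrix $\bP$ does not change when $\mathbf\Omega\bL$ is rescaled, so we work with $\hat\bL\triangleq\bL/(be^\phi)$. Consider the block-diagonal matrix whose blocks are the principal submatrix of $\hat\bL$ on the layers, its entry at the slow server, and the rescaled Laplacian of the core alone. The links leaving the core form disjoint stars. So $\hat\bL$ differs from this matrix by at most $(1+\sqrt{\max\{a_n,a_*\}})/(be^\phi)=o(1)$ in spectral norm. We examine the three blocks.

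Conjugate the layer block by the diagonal matrix with entry $e^{-\phi j}$ on $\mathcal V_j$. A row in $\mathcal V_j$ with $j\ge1$ then has diagonal entry $(a_j+b)/(be^\phi)=2\cosh\phi+o(1)$. The moduli of its other entries sum to at most $a_j/(be^{2\phi})+1=2+o(1)$. For a row in $\mathcal V_0$, these two numbers are $e^\phi+o(1)$ and $1+o(1)$, and $|e^\phi-2\cosh\phi|<1$. By Gershgorin's theorem, the spectrum of the block lies within $o(1)$ of
\[
[2\cosh\phi-2,\ 2\cosh\phi+2]=[4\sinh^2x_0,\ 4\cosh^2x_0].
\]
The upper end is attained up to $o(1)$. Indeed, the vector equal to $(-1)^j(bn_j)^{-1/2}$ on $\mathcal V_j$ for $1\le j\le n$, and to zero on $\mathcal V_0$, has Rayleigh quotient $2\cosh\phi+2(n-1)/n+o(1)$.

The core block has a simple eigenvalue $0$, and its other eigenvalues are $2\cosh\phi+o(1)$. The entry at the slow server is $4\sinh^2(t_0x_0)+o(1)$, and $0<\sinh^2(t_0x_0)<\sinh^2x_0$. By Weyl's inequality, the extreme nonzero eigenvalues of $\hat\bL$ are
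\[
\hat\lambda_1=4\cosh^2x_0+o(1),\qquad\hat\lambda_{D-1}=4\sinh^2(t_0x_0)+o(1).
\]
The equality case of \eqref{eq:key} gives $\hat\lambda_{D-1}/\hat\lambda_1=\mu_0+o(1)$, so $\zeta=\zeta_0+o(1)$.

\emph{Step 2: the approximate eigenvector.}
At a given server, the equation $(\bP+\chi\bI)\bm y'=\bm 0$ is equivalent to $\hat\bL\bm y'=\lambda\bm y'$, where
\[
\lambda\triangleq\frac{1+\chi}{2}(\hat\lambda_1+\hat\lambda_{D-1})=2\cosh\phi+2\cosh(t_0\phi)+o(1)
\]
uniformly in $\chi$. Let $\bm y'$ equal $(-1)^jz_j$ on $\mathcal V_j$ and zero outside the layers. Set $z_0=1$, and determine $z_1,\dots,z_n$ by imposing the equation on $\mathcal V_0,\dots,\mathcal V_{n-1}$:
\[
a_0(z_0+z_1)=be^\phi\lambda z_0,\qquad
(a_j+b)z_j+a_jz_{j+1}+bz_{j-1}=be^\phi\lambda z_j\quad(1\le j<n).
\]
Then $z_1=O(1)$, and the recurrence has the form
\[
z_{j+1}=\big(2e^{-\phi}\cosh(t_0\phi)+o(1)\big)z_j-\big(e^{-2\phi}+o(1)\big)z_{j-1}.
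\]
The limiting $2\times2$ transfer matrix has the distinct eigenvalues $e^{(-1\pm t_0)\phi}$, the larger of which is $e^{-\gamma_0\phi}$. In its eigenbasis, each actual transfer matrix has norm at most $e^{-(\gamma_0-o(1))\phi}$. Hence
\[
\max\{|z_{n-1}|,|z_n|\}=O\big(e^{-(\gamma_0-o(1))\phi n}\big).
\]

The residual $\bm e'\triangleq(\bP+\chi\bI)\bm y'$ vanishes outside $\mathcal V_n$ and the core, and there it involves only $z_{n-1}$ and $z_n$. By \eqref{eq:basic} and $\chi\le2$, we have $\|\bm e'\|_\infty\le5\max\{|z_{n-1}|,|z_n|\}$. Recall that $D=\Theta(e^{2\phi n})$ for fixed $r$. Taking first $r$ and then $n$ large therefore gives $\|\bm e'\|_\infty\le\delta/2$.

Finally, put $\bm y\triangleq\bm y'-\bPi\bm y'$. Since $\bPi\bm e'=(1+\chi)\bPi\bm y'$, we have $y_{d_*}\ge1-\delta/4\ge1/2$. Also, $(\bP+\chi\bI)\bm y=\bm e'-\bPi\bm e'$ has maximum norm at most $\delta$. \hfill$\square$

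\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Lemma \ref{lem:net} gives $|\zeta-\zeta_0|\le\epsilon$ for large $r$, and it keeps $\zeta$ bounded away from $0$ and $1$. Put $\beta\triangleq(1-\eta L)^\tau$. Then $\beta\ge1-1/r\ge1/2$ and $\eta L\tau/2\le1-\beta\le\eta L\tau$.

For the losses \eqref{eq:loss}, all clients of a cluster always hold the same model. Define $\bm x_R\in\mathbb R^D$ by $Lv_{R\tau}^{(d)}=(1-\beta)\kappa\,x_{R,d}$. Then $\bm x_0=\bm 0$ and $\bm x_{R+1}=\bP^\alpha(\beta\bm x_R+\bm h)$, so
\begin{equation}\label{eq:xR}
\bm x_R=\sum_{j=1}^R\beta^{j-1}\bP^{\alpha j}\bm h,
\qquad
\bm x_\infty\triangleq\lim_{R\to\infty}\bm x_R=\bP^\alpha(\bI-\beta\bP^\alpha)^{-1}\bm h .
\end{equation}
For $R\tau\le k<(R+1)\tau$, we have $Lv_k^{(d)}=\beta'Lv_{R\tau}^{(d)}+(1-\beta')\kappa h_d$ with some $\beta'\in[\beta,1]$. Therefore
\begin{equation}\label{eq:between}
\tfrac12|x_{R,d}|-1\le\frac{|\nabla F(v_k^{(d)})|}{(1-\beta)\kappa}\le|x_{R,d}|+1 .
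\end{equation}

\emph{Part (b).}
Apply Lemma \ref{lem:net} with $\chi\triangleq\beta^{-1/\alpha}$, and put $\delta_\alpha\triangleq\alpha3^\alpha\delta$. Since $\alpha$ is even,
\[
\bP^\alpha-\chi^\alpha\bI=\sum_{l=0}^{\alpha-1}(-\chi)^{\alpha-1-l}\,\bP^l(\bP+\chi\bI).
\]
By \eqref{eq:basic}, $\|\bP^\alpha\bm y-\chi^\alpha\bm y\|_\infty\le\delta_\alpha$. Choose
\[
\bm h\triangleq\delta_\alpha^{-1}(\bI-\beta\bP^\alpha)\bm y=-\beta\delta_\alpha^{-1}(\bP^\alpha\bm y-\chi^\alpha\bm y).
\]
This vector has sum zero and $\|\bm h\|_\infty\le1$. By \eqref{eq:xR}, $\bm x_\infty=\delta_\alpha^{-1}\bP^\alpha\bm y$. Hence
\[
x_{\infty,d_*}\ge\frac1{2\delta_\alpha}-1=\frac{D^{\gamma_0/2-\epsilon/8}}{2\alpha3^\alpha}-1 .
\]
When $n$ is large, \eqref{eq:between} now gives \eqref{eq:lower} for all sufficiently large $k$.

\emph{Part (a).}
Apply Lemma \ref{lem:net} with $\chi=1$, and put $\bm h'\triangleq\delta^{-1}(\bP+\bI)\bm y$. This vector has sum zero and $\|\bm h'\|_\infty\le1$. Since $\bP^l\bm y\to\bm 0$, we have $\bm y=\delta\sum_{l\ge0}(-\bP)^l\bm h'$. Thus
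\[
\sum_{l\ge0}|(\bP^l\bm h')_{d_*}|\ge\frac1{2\delta}.
\]
By \eqref{eq:basic}, the $l$-th term is at most $\min\{3^l,\sqrt D\zeta^l\}$. Let $l_0\triangleq\lceil\ln D/(2\ln(1/\zeta))\rceil$. The terms with $l<\alpha$ or $l\ge l_0$ sum to at most $3^\alpha+1/(1-\zeta)$, which is below $1/(4\delta)$ for large $n$. So some $l$ with $\alpha\le l<l_0$ has $|(\bP^l\bm h')_{d_*}|\ge1/(4\delta l_0)$.

Write $l=\alpha R+l'$ with $R\ge1$ and $0\le l'<\alpha$. The vector $\bm h\triangleq3^{-\alpha}\bP^{l'}\bm h'$ is admissible in \eqref{eq:loss}. By \eqref{eq:xR},
\[
|x_{R,d_*}-x_{R-1,d_*}|=\beta^{R-1}3^{-\alpha}|(\bP^l\bm h')_{d_*}|\ge\frac{\beta^{l_0-1}}{4\cdot3^\alpha\,\delta\,l_0}.
\]
For large $r$, we have $\beta^{l_0-1}\ge(1-1/r)^{l_0-1}\ge D^{-\epsilon/8}$. One of $|x_{R,d_*}|$ and $|x_{R-1,d_*}|$ is therefore at least $D^{\gamma_0/2-\epsilon/4}/(8\cdot3^\alpha l_0)$. Since $l_0=O(\log D)$, this gives \eqref{eq:lower} for large $n$.

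\emph{Part (c).}
By \eqref{eq:lazy}, $\bI-\beta\bP=(1+\beta\zeta)(\bI-\beta_+\bP_+)$, where $\beta_+\triangleq\beta(1+\zeta)/(1+\beta\zeta)<1$. The vector $\bP\bm h$ has sum zero and maximum norm at most $3$. With $\alpha=1$, expanding the inverse in \eqref{eq:xR} and using \eqref{eq:sumplus} gives
\[
\|\bm x_\infty\|_\infty\le3\sum_{l\ge0}\|\bP_+^l-\bPi\|_\infty\le3\Gamma_+ .
\]
The claim follows from \eqref{eq:between} and $1-\beta\le\eta L\tau$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. A. y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.

\bibitem{castiglia} T. Castiglia, A. Das, and S. Patterson, ``Multi-level local SGD: Distributed SGD for heterogeneous hierarchical networks,'' in \emph{Proc. ICLR}, 2021.

\bibitem{sun} Y. Sun, J. Shao, Y. Mao, J. H. Wang, and J. Zhang, ``Semi-decentralized federated edge learning for fast convergence on non-IID data,'' arXiv:2104.12678, 2021.

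\bibitem{elsasser} R. Els\"asser, B. Monien, and R. Preis, ``Diffusion schemes for load balancing on heterogeneous networks,'' \emph{Theory Comput. Syst.}, vol. 35, no. 3, pp. 305--320, 2002.

\bibitem{xiao} L. Xiao and S. Boyd, ``Fast linear iterations for distributed averaging,'' \emph{Syst. Control Lett.}, vol. 53, no. 1, pp. 65--78, 2004.

\bibitem{sunjournal} Y. Sun, J. Shao, Y. Mao, J. H. Wang, and J. Zhang, ``Semi-decentralized federated edge learning with data and device heterogeneity,'' arXiv:2112.10313, 2021.

\bibitem{koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{Proc. ICML}, 2020.

\bibitem{takezawa} Y. Takezawa, A. Koloskova, and S. U. Stich, ``Improved convergence analysis of topology dependence in decentralized SGD,'' arXiv:2606.09154, 2026.

\bibitem{versini} L. Versini, P. Mangold, and A. Dieuleveut, ``Tight analysis of decentralized SGD: A Markov chain perspective,'' arXiv:2601.07021, 2026.

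\bibitem{duchi} J. C. Duchi, A. Agarwal, and M. J. Wainwright, ``Dual averaging for distributed optimization: Convergence analysis and network scaling,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 3, pp. 592--606, 2012.

\bibitem{lp} V. A. Liskevich and M. A. Perelmuter, ``Analyticity of submarkovian semigroups,'' \emph{Proc. Amer. Math. Soc.}, vol. 123, no. 4, pp. 1097--1104, 1995.

\bibitem{martin} M. Mart\'in and J. Mer\'i, ``A note on the numerical index of the $L_p$ space of dimension two,'' \emph{Linear Multilinear Algebra}, vol. 57, pp. 201--204, 2009.

\bibitem{figa} A. Fig\`a-Talamanca and M. A. Picardello, \emph{Harmonic Analysis on Free Groups}. Marcel Dekker, 1983.

\bibitem{friedman} J. Friedman, ``A proof of Alon's second eigenvalue conjecture and related problems,'' \emph{Mem. Amer. Math. Soc.}, vol. 195, no. 910, 2008.

\bibitem{bordenave} C. Bordenave, ``A new proof of Friedman's second eigenvalue theorem and its extension to random lifts,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol. 53, 2020.

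\bibitem{grafakos} L. Grafakos, \emph{Classical Fourier Analysis}, 3rd ed. Springer, 2014.
\end{thebibliography}
\end{document}
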